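\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asmpt}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Central Limit Theorem for\\
Locally Linear Single Index Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
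\maketitle

\begin{abstract}
In this work we give a short, self-contained proof of the central limit theorem of Saidi and Kuchibhotla for Locally Linear Single Index Regression. The model is $\E[Y\mid X]=f(g(X))$, with a smooth index $g$ and a possibly discontinuous link $f$, and the estimator is a local least squares fit weighted by the inverse of a kernel density estimate. We obtain the localization bias from an exact identity, a consequence of rotation invariance that holds for every bounded measurable link. We handle the estimated weights with one fourth moment and by deleting one observation. The theory of bounded variation, uniform rates for density estimators, the Hoeffding decomposition and matrix concentration all drop out of the argument. The proof covers fixed and shrinking localization radii and all the centered limits. It also gives slightly more: the link need not have bounded variation, and the limit for the index direction holds without undersmoothing.
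\end{abstract}

\section{Introduction}

A single-index model lets a response $Y$ depend on covariates $X\in\R^d$ through one scalar summary. In the generalized model this summary may be nonlinear, so that
\begin{equation}\label{eq:model}
Y=\mu(X)+\varepsilon,\qquad \mu=f\circ g,\qquad \E[\varepsilon\mid X]=0,
\end{equation}
with both $g:\R^d\to\R$ and $f:\R\to\R$ unknown. To estimate $\mu(x_0)$ and the direction of $\nabla g(x_0)$, \citet{SK} introduced \emph{Locally Linear Single Index Regression} (LLSIR). It fits an affine function on a ball of radius $\epsilon$ around $x_0$ with weights $p^*/\hat p$, where $p^*$ is a spherically symmetric density and $\hat p$ is a kernel estimate of the covariate density $p$. Their main result, Theorem 3.8, is a joint central limit theorem for the fitted intercept and slope which allows $f$ to have kinks and jumps.

A proof has three things to establish. We describe how each was done originally and how it is done here.
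\begin{enumerate}
\item \emph{The population slope lies within $O(\epsilon^2)$ of the line spanned by $\nabla g(x_0)$.} The original argument linearizes $g$ inside $f$ and solves the resulting surrogate problem. Since $f$ is rough, the error of this substitution is bounded through the total variation measure of $f$ and the Besicovitch derivation theorem. We leave $f\circ g$ intact. Rotation invariance gives an exact orthogonality relation between $f\circ g$ and the rotational derivatives of $g$, and the bound follows in three lines.
\item \emph{The denominators $\hat p(X_i)$ can be linearized.} The original argument imports the uniform convergence rate of \citet{Hansen}. Only the sample points in the ball matter, however, and there are about $n\epsilon^d$ of them. The bandwidth condition of the theorem is just what a union bound with fourth moments requires.
\item \emph{Estimating $p$ removes the approximation error from the variance.} The original argument symmetrizes a double sum, takes its Hoeffding decomposition and bounds five remainders. We delete one observation from the sum. The change is, up to a negligible term, the error of an ordinary kernel estimator, so one bias--variance calculation suffices. The same lemma controls the design matrix, which makes the matrix Bernstein inequality unnecessary.
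\end{enumerate}
Beyond calculus and basic probability, we use only Lyapunov's central limit theorem and the continuity of translations in $L^2(\R^d)$.

\subsection{Related Work}

The estimator and its limit theorem are due to \citet{SK}, and theirs is the only earlier proof that we know. We keep its outer frame: the normal equations, the linearization of $1/\hat p$, the use of an approximate identity in $L^2$, and the Lyapunov and covariance calculations at the end. The other ingredients have precedents in three areas.
\medskip

\emph{Least squares with an unknown link.}
For a linear index, the least squares slope is proportional to the index vector when the design is Gaussian \citep{Brillinger}, and more generally when it has linear conditional expectations \citep{LiDuan}. \citet{Ruud} and \citet{NeweyRuud} produce such a design by reweighting. Lemma~\ref{lem:rotation} below is a version of this proportionality for a nonlinear index and a spherical design. Its proof differentiates along a family of rotations, a device familiar from Stein's method \citep[e.g.,][]{Meckes}.
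\medskip

\emph{Inverse density weighting.}
The variance reduction from dividing by $\hat p$ in place of $p$ is well known. The expansion in \citet{SK} is modeled on that of \citet{NeweyRuud}. The result closest to our Lemma~\ref{lem:weights} is that of \citet[Theorems 1 and 4]{DelyonPortier}, who credit an earlier version to Vial. They treat a fixed integrand of positive Nikolski regularity, under the bandwidth conditions that we use for fixed $\epsilon$. Their proof rests on degenerate $U$-statistics and on uniform consistency of $\hat p$. Ours uses neither, and it allows a bounded measurable integrand that changes with $n$. \citet{LewbelSchennach} and \citet{HolzmannMeister} study different estimators of such integrals, built from spacings and Voronoi cells.
\medskip

\emph{Variance bounds by deletion.}
The inequality behind our third step is that of \citet{EfronStein}, in the form given by \citet[Section 3.1]{BLM}. We include its short proof. \citet{Kandasamy} used it to obtain rates for leave-one-out estimators of density functionals. Here it is applied to the remainder of a linear expansion.

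\subsection{Overview}

Section~\ref{sec:setting} proves the rotation identity, and Section~\ref{sec:procedure} recalls the estimator. Section~\ref{sec:asymptotics} states the bias bound (Theorem~\ref{thm:bias}), the expansion of weighted sums (Lemma~\ref{lem:weights}) and the central limit theorem (Theorem~\ref{thm:clt}). Their complete proofs make up Appendix~\ref{sec:proofs}.

\subsection{Notation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\mathcal B(0,r)$ for the closed ball of radius $r$, and $\omega_d$ for the volume of $\mathcal B(0,1)$. The norm $\|\cdot\|_{L^2}$ refers to Lebesgue measure on $\R^d$. As in \citet{SK}, the radius is $\epsilon$ and the noise is $\varepsilon$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the model, the kernel and the inference point, but not on $n$, $\epsilon$ or the bandwidth $h$.

\subsection{Setting and assumptions}\label{sec:setting}

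The observations $(X_i,Y_i)$, $1\le i\le n$, are independent copies of a pair $(X,Y)$ satisfying \eqref{eq:model}. The covariate has a Lebesgue density $p$, and $\sigma^2(x)=\E[\varepsilon^2\mid X=x]$. We translate the inference point to $x_0=0$. The regularity conditions are collected in Section~\ref{sec:asymptotics}. The compositional form of $\mu$ will be exploited through the following identity.

\begin{lemma}[Rotation identity]\label{lem:rotation}
Let $W$ be a spherically symmetric random vector with values in $B=\mathcal B(0,\epsilon)$. Let $g$ be $C^1$ on a neighborhood of $B$, and let $\phi$ be a Borel function that is bounded on $g(B)$. Then for every skew-symmetric matrix $A$,
\begin{equation}\label{eq:rotation}
\E\big[\phi(g(W))\,\langle\nabla g(W),AW\rangle\big]=0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\phi$ is continuous, with antiderivative $\Phi$. The matrix $e^{tA}$ is orthogonal, so $\E[\Phi(g(e^{tA}W))]$ does not depend on $t$. The $t$-derivative of the integrand is bounded, and differentiating at $t=0$ gives \eqref{eq:rotation}. For general $\phi$, the left side of \eqref{eq:rotation} equals $\int\phi\,d\nu$, where $\nu(C)=\E[\one_{\{g(W)\in C\}}\langle\nabla g(W),AW\rangle]$ is a finite signed measure on the compact interval $g(B)$. We have shown that $\nu$ annihilates continuous functions, so $\nu=0$.
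\end{proof}

When $g(x)=\langle b,x\rangle$, the identity says that $\E[\phi(g(W))W]$ is parallel to $b$, which is the classical proportionality of the least squares slope.

\section{Estimation procedure}\label{sec:procedure}

We recall the construction of \citet{SK}. Choose a radius $\epsilon$, a reference density $p^*$, a kernel $K$ and a bandwidth $h$. Put $B=\mathcal B(0,\epsilon)$, $K_h(x)=h^{-d}K(x/h)$, and
\[
\hat p(x)=\frac1n\sum_{j=1}^nK_h(x-X_j),\qquad
w(x)=\one_B(x)\frac{p^*(x)}{p(x)},\qquad
\hat w_i=\one_B(X_i)\frac{p^*(X_i)}{\hat p(X_i)} .
\]
We abbreviate $w=w(X)$ and $w_i=w(X_i)$. A ratio multiplied by a factor supported on $B$ is read as zero outside $B$. With the regressors $\bx=(1,x^\top/\epsilon)^\top$, the population and sample design matrices are $Q=\E[w\bX\bX^\top]$ and $\hat Q=n^{-1}\sum_i\hat w_i\bX_i\bX_i^\top$. The LLSIR estimator and its population version are the weighted least squares coefficients
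\begin{equation}\label{eq:estimator}
\hat\theta=\begin{pmatrix}\hat\mu\\ \hat v\end{pmatrix}
=\hat Q^{-1}\frac1n\sum_{i=1}^n\hat w_i\bX_iY_i,
\qquad
\theta^*=\begin{pmatrix}\mu^*\\ v^*\end{pmatrix}=Q^{-1}\E[w\bX Y].
\end{equation}
The slope $\hat v\in\R^d$ is called the \emph{velocity}. If $\hat\theta$ is undefined we give it an arbitrary value. The proofs show that the probability of this event tends to zero.

The population coefficients have a convenient form. Let $Z$ have density proportional to $p^*(\epsilon z)$ on $\mathcal B(0,1)$, so that $\E[w\varphi(X)]=\E[w]\,\E[\varphi(\epsilon Z)]$ for bounded $\varphi$. When $p^*$ is spherically symmetric, $\E Z=0$ and $\E[ZZ^\top]=\kappa I_d$ for some $\kappa>0$. Hence $Q=\E[w]\diag(1,\kappa I_d)$ and
\begin{equation}\label{eq:population}
\mu^*=\E[\mu(\epsilon Z)],\qquad v^*=\kappa^{-1}\E\big[(\mu(\epsilon Z)-\mu(0))Z\big].
\end{equation}
If $p^*$ is continuous and positive at $0$, the density of $Z$ converges uniformly to the uniform density on $\mathcal B(0,1)$ as $\epsilon\to0$. In particular $\kappa\to\int_0^1r^{d+1}\,dr=1/(d+2)$.

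\section{Asymptotics of the Estimator}\label{sec:asymptotics}

We first give the conditions on the model and on the density estimate. They are implied by those of \citet{SK}, as we check in Remark~\ref{rmk:comparison}.

\begin{asmpt}[Model]\label{as:model}
There are a ball $B_0=\mathcal B(0,\epsilon_0)$ and an integer $s\ge1$ for which the following hold.
\begin{enumerate}
\item (Reference density): $p^*$ is spherically symmetric, bounded on $B_0$, and continuous and positive at $0$.
\item (Covariate density): $p\in C^s(\R^d)$, both $p$ and its derivatives of order $s$ are bounded, and $\inf_{B_0}p>0$.
\item (Noise): $\E[|\varepsilon|^3\mid X=x]$ is bounded on $B_0$, and $\sigma^2$ is continuous and positive at $0$.
\item (Link and index): $f$ is Borel and locally bounded, $g$ is $C^2$ on a neighborhood of $B_0$, and $\nabla g(0)\ne0$.
\end{enumerate}
\end{asmpt}

\begin{asmpt}[Kernel and bandwidth]\label{as:kernel}
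The kernel $K$ is bounded, $\int K=1$, $\int(1+\|u\|^s)|K(u)|\,du<\infty$, and the moments of $K$ of degrees $1,\dots,s-1$ vanish. The radius $\epsilon=\epsilon_n\in(0,\epsilon_0]$ is fixed or tends to zero. With
\[
N=n\epsilon^d\qquad\text{and}\qquad\rho=h^s+\frac1{nh^d},
\]
we have $N\to\infty$ and $\sqrt N\rho\to0$. In particular $\rho\to0$ and $h\to0$.
\end{asmpt}

Our first result concerns the localization bias. Since $\nabla g(0)$ is identified only up to scale, we compare $v^*$ with its orthogonal projection $c_*\nabla g(0)$, where
\[
c_*=\langle v^*,\nabla g(0)\rangle\big/\|\nabla g(0)\|^2 .
\]

\begin{thm}[Localization bias]\label{thm:bias}
Let Assumption~\ref{as:model} hold and let $f$ be differentiable at $g(0)$. Then, as $\epsilon\to0$:
\begin{enumerate}
\item \textup{(Intercept):} $\mu^*=\mu(0)+o(\epsilon)$.
\item \textup{(Velocity):} $\|v^*-c_*\nabla g(0)\|=o(\epsilon^2)$ and $c_*=\epsilon f'(g(0))+o(\epsilon)$.
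\end{enumerate}
If $f$ is $C^2$ near $g(0)$, then
\[
\mu^*=\mu(0)+\frac{\epsilon^2}{2(d+2)}\tr\nabla^2\mu(0)+o(\epsilon^2)
\qquad\text{and}\qquad c_*=\epsilon f'(g(0))+o(\epsilon^2).
\]
\end{thm}

The proof is in Section~\ref{sec:proof-bias}. We next describe the effect of the estimated weights. The following lemma says that multiplying each term of a sum by $p/\hat p$ replaces its conditional mean by its unconditional mean, up to a smoothing error.

\begin{lemma}[Expansion of weighted sums]\label{lem:weights}
Let Assumptions~\ref{as:model} and~\ref{as:kernel} hold. Let $a=a(X,Y)$ be a real random variable, possibly depending on $n$, that vanishes when $X\notin B$ and satisfies $\E[a^2\mid X]\lesssim1$. Put $a_i=a(X_i,Y_i)$ and
\[
\psi(x)=\one_B(x)\,\E[a\mid X=x],\qquad \psi_h(x)=\int K(u)\psi(x+hu)\,du .
\]
Then
\begin{equation}\label{eq:weights}
\sum_{i=1}^n\Big(a_i\frac{p(X_i)}{\hat p(X_i)}-\E a\Big)
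=\sum_{i=1}^n\big(a_i-\psi(X_i)\big)
+O_P\big(\sqrt n\,\|\psi-\psi_h\|_{L^2}\big)+o_P\big(\sqrt N\big).
\end{equation}
\end{lemma}

The proof is in Section~\ref{sec:proof-weights}. Applying the lemma to the two sides of the normal equations gives the main theorem.

\begin{thm}[Central limit for $\hat\theta$]\label{thm:clt}
Let Assumptions~\ref{as:model} and~\ref{as:kernel} hold. If $\epsilon\to0$, let $f$ be differentiable at $g(0)$. Put $\Lambda=\E[w^2\sigma^2(X)\bX\bX^\top]$ and $\Sigma_\epsilon=Q^{-1}\Lambda Q^{-1}$. Then $\Sigma_\epsilon\succ0$ and
\begin{equation}\label{eq:expansion}
\hat\theta-\theta^*=\frac1nQ^{-1}\sum_{i=1}^nw_i\bX_i\varepsilon_i+o_P\big(N^{-1/2}\big).
\end{equation}

\noindent\textup{(Fixed $\epsilon$.)} We have $\sqrt n(\hat\theta-\theta^*)\dto\mathcal N(0,\Sigma_\epsilon)$.
\medskip

\noindent\textup{(Shrinking $\epsilon$.)} With $\sigma_\mu^2=\sigma^2(0)/(p(0)\omega_d)$ and $\Sigma_0=(d+2)\sigma_\mu^2I_d$, we have
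\[
\epsilon^d\Sigma_\epsilon\to\diag(\sigma_\mu^2,\Sigma_0)
\qquad\text{and}\qquad
\sqrt{n\epsilon^d}\,(\hat\theta-\theta^*)\dto\mathcal N\big(0,\diag(\sigma_\mu^2,\Sigma_0)\big).
\]
Moreover,
\begin{align}
\sqrt{n\epsilon^d}\,\big(\hat\mu-\mu(0)\big)&\dto\mathcal N(0,\sigma_\mu^2)
&&\text{if }n\epsilon^{d+2}=O(1),\label{eq:clt-mu}\\
\sqrt{n\epsilon^d}\,\big(\hat v-c_*\nabla g(0)\big)&\dto\mathcal N(0,\Sigma_0)
&&\text{if }n\epsilon^{d+4}=O(1).\label{eq:clt-v}
\end{align}
When $f$ is $C^2$ near $g(0)$, the limit \eqref{eq:clt-mu} holds whenever $n\epsilon^{d+4}\to0$, and \eqref{eq:clt-v} holds with $\epsilon f'(g(0))$ in place of $c_*$.
\end{thm}

The proof is in Section~\ref{sec:proof-clt}.

\begin{rmk}[Comparison with the original statement]\label{rmk:comparison}
Theorem~\ref{thm:clt} contains Theorem 3.8 and Lemma 3.6 of \citet{SK}. Their density is $C^s$ with compact support, so it and its derivatives are bounded. Their link is the right-continuous representative of a function in $BV_{\mathrm{loc}}(\R)$, so it is Borel and locally bounded. Their conditions $\sqrt Nh^s\to0$ and $\sqrt N\log n/(nh^d)\to0$ give $\sqrt N\rho\to0$. Each of our other hypotheses is among theirs, including differentiability of $f$ at $g(0)$ when $\epsilon\to0$.

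They center the velocity at $c\nabla g(0)$, for a scalar $c$ with $\|v^*-c\nabla g(0)\|\lesssim\epsilon^2$. Any such scalar satisfies $|c-c_*|\lesssim\epsilon^2$, so it can be substituted in \eqref{eq:clt-v} under their condition $n\epsilon^{d+4}\to0$. With $c_*$ itself, \eqref{eq:clt-v} also covers $\epsilon\asymp n^{-1/(d+4)}$. We do not need bounded variation of $f$, symmetry or differentiability of $K$, or the logarithmic factors in the bandwidth conditions.
\end{rmk}

\begin{rmk}[Almost every inference point]
The centered limits hold at \emph{every} point that satisfies the hypotheses, with no further exceptional set. For $f\in BV_{\mathrm{loc}}(\R)$, the differentiability hypothesis excludes only a null set of points, as \citet{SK} observe. Indeed, by Lebesgue's theorem $f$ is differentiable outside a Borel null set $E$. Near a point where $\partial_jg\ne0$, replacing $x_j$ by $g(x)$ is a $C^1$ change of coordinates, so $g^{-1}(E)$ is null in a neighborhood of that point. Countably many such neighborhoods cover the admissible inference points.
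\end{rmk}

The rates in Corollaries 3.10 and 3.12 of \citet{SK} follow at once.

\begin{corollary}[Rates of convergence]
Assume the hypotheses of Theorem~\ref{thm:clt}. If $\epsilon\asymp n^{-1/(d+2)}$, then $|\hat\mu-\mu(0)|^2=O_P(n^{-2/(d+2)})$. If $\epsilon\asymp n^{-1/(d+4)}$, then $\|\hat v-c_*\nabla g(0)\|^2=O_P(n^{-4/(d+4)})$, and the same bound holds for $|\hat\mu-\mu(0)|^2$ when $f$ has a Lipschitz derivative near $g(0)$.
\end{corollary}

\begin{proof}
The first two bounds follow from \eqref{eq:clt-mu} and \eqref{eq:clt-v}. In the last case $\nabla\mu$ is Lipschitz near $0$, so \eqref{eq:population} and $\E Z=0$ give $\mu^*-\mu(0)=O(\epsilon^2)$, while $\hat\mu-\mu^*=O_P(N^{-1/2})$.
\end{proof}

\section{Conclusion}

We have derived the limit theory of LLSIR from two cancellations. In the population, the link drops out of the component of the slope orthogonal to $\nabla g(0)$, because $f(g)\nabla g$ is a gradient and the reference law is rotation invariant. In the sample, the conditional mean that an observation adds to a weighted sum is offset by the weight it removes from its neighbors. Neither cancellation requires smoothness of the link, and differentiability at the single point $g(0)$ is enough to complete the theorem.

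\section{Acknowledgements and AI Declaration}

This paper was written by Claude, an AI model. The authors of the original theorem were not involved in it.

\appendix

\section{Proofs of key results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:bias}}\label{sec:proof-bias}

Write $b=\nabla g(0)$, $H=\nabla^2g(0)$ and $\alpha=f'(g(0))$. Both $\mu$ and $\nabla g$ are differentiable at $0$, so uniformly in $\|z\|\le1$,
\begin{equation}\label{eq:taylor}
\mu(\epsilon z)-\mu(0)=\epsilon\alpha\langle b,z\rangle+o(\epsilon),
\qquad
\nabla g(\epsilon z)-b=\epsilon Hz+o(\epsilon).
\end{equation}
Inserting the first expansion in \eqref{eq:population} gives $\mu^*=\mu(0)+o(\epsilon)$ and $v^*=\epsilon\alpha b+o(\epsilon)$. Hence $c_*=\epsilon\alpha+o(\epsilon)$.

Now let $e$ be a unit vector orthogonal to $b$, and take $A=be^\top-eb^\top$, so that $\langle b,Az\rangle=\|b\|^2\langle e,z\rangle$. We use \eqref{eq:population}, then Lemma~\ref{lem:rotation} with $W=\epsilon Z$ and $\phi=f-\mu(0)$, and then \eqref{eq:taylor}:
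\begin{align*}
\kappa\|b\|^2\langle e,v^*\rangle
&=\E\big[(\mu(\epsilon Z)-\mu(0))\,\langle b,AZ\rangle\big]\\
&=-\E\big[(\mu(\epsilon Z)-\mu(0))\,\langle\nabla g(\epsilon Z)-b,AZ\rangle\big]\\
&=-\epsilon^2\alpha\,\E\big[\langle b,Z\rangle\langle HZ,AZ\rangle\big]+o(\epsilon^2).
\end{align*}
The last expectation vanishes because its integrand is odd in $Z$. Letting $e$ run through an orthonormal basis of $b^\perp$ gives $\|v^*-c_*b\|=o(\epsilon^2)$. (If $d=1$, then $v^*=c_*b$ exactly.)

If $f$ is $C^2$ near $g(0)$, the first remainder in \eqref{eq:taylor} equals $\frac12\epsilon^2z^\top\nabla^2\mu(0)z+o(\epsilon^2)$. The quadratic term contributes $\frac12\epsilon^2\kappa\tr\nabla^2\mu(0)$ to $\mu^*$. Being even, it contributes nothing to $v^*$. Since $\kappa\to1/(d+2)$, both sharper expansions follow. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}\label{sec:proof-weights}

Let $\delta_i=\one_B(X_i)\,(\hat p(X_i)/p(X_i)-1)$ be the relative error at the $i$th point. We will use that $1/n\le\rho$, and that $\PP(X\in B)$, $\E|a|$, $\E a^2$ and $\|\psi\|_{L^2}^2$ are all $O(\epsilon^d)$.
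\medskip

\noindent\textit{Moments of the relative error.}
Condition on $(X_1,Y_1)$ with $X_1=x\in B$. Then $\hat p(X_1)$ is the constant $K_h(0)/n=O(\rho)$ plus the sum of the i.i.d.\ variables $\xi_j=K_h(x-X_j)/n$, $2\le j\le n$. Uniformly in $x$,
\[
|\xi_j|\lesssim\rho,\qquad
n\E\xi_j^2\le\frac{\|p\|_\infty\|K\|_{L^2}^2}{nh^d}\lesssim\rho,\qquad
n\E\xi_j=\int K(u)p(x-hu)\,du=p(x)+O(h^s),
\]
the last by Taylor's formula and the vanishing moments of $K$. So $\hat p(X_1)$ has conditional mean $p(x)+O(\rho)$, and its fourth central moment is at most $16n\E\xi_2^4+3(n\E\xi_2^2)^2\lesssim\rho^2$. Since $p$ is bounded below on $B_0$,
\begin{equation}\label{eq:moments}
\big|\E[\delta_1\mid X_1,Y_1]\big|\lesssim\rho,
\qquad
\E[\delta_1^2\mid X_1,Y_1]^2\le\E[\delta_1^4\mid X_1,Y_1]\lesssim\rho^2 .
\end{equation}

\noindent\textit{Linearization.}
As $\delta_1=0$ unless $X_1\in B$, a union bound gives
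\[
\PP\big(\max_i|\delta_i|>1/2\big)\le16\,n\,\E\delta_1^4\lesssim N\rho^2\to0 .
\]
Outside this event $\hat p(X_i)>0$ for all $X_i\in B$, and $|(1+\delta_i)^{-1}-(1-\delta_i)|\le2\delta_i^2$. By \eqref{eq:moments}, $\E\sum_i|a_i|\delta_i^2\lesssim N\rho=o(\sqrt N)$. The difference of the two sums in \eqref{eq:weights} is therefore $S-n\E a+o_P(\sqrt N)$, where
\begin{equation}\label{eq:S}
S=\sum_{i=1}^n\big(\psi(X_i)-a_i\delta_i\big)
=\sum_{i=1}^n\big(\psi(X_i)+a_i\big)-\frac1n\sum_{i,j=1}^n\frac{a_i}{p(X_i)}K_h(X_i-X_j).
\end{equation}
Again by \eqref{eq:moments}, $|\E S-n\E a|=n|\E[a_1\delta_1]|\lesssim N\rho=o(\sqrt N)$. By Chebyshev's inequality, it remains to show that
\begin{equation}\label{eq:variance}
\Var S\lesssim n\|\psi-\psi_h\|_{L^2}^2+N\rho .
\end{equation}

\noindent\textit{Deleting one observation.}
Let $D_k$ be the total of the terms on the right of \eqref{eq:S} that involve observation $k$. Then $S-D_k$ does not depend on that observation. If we reveal the observations one at a time, the Doob martingales of $S$ and of $D_k$ therefore have the same $k$th increment, and its second moment is at most $\E D_k^2$. Summing over $k$ gives the Efron--Stein bound $\Var S\le n\E D_1^2$.

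Collecting first the terms with $i=1$, and then those with $j=1$ and $i\ge2$, we find
\[
D_1=-a_1\delta_1+\psi(X_1)-\hat\psi(X_1),
\qquad
\hat\psi(x)=\frac1n\sum_{i=2}^n\frac{a_i}{p(X_i)}K_h(X_i-x).
\]
Here $\hat\psi$ is a kernel estimator of $\psi$ that is independent of $X_1$. Its mean and integrated variance satisfy
\[
\E\hat\psi(x)=\Big(1-\frac1n\Big)\psi_h(x),
\qquad
\int\Var\hat\psi(x)\,dx\le\frac{\|K\|_{L^2}^2}{nh^d}\,\E\Big[\frac{a^2}{p(X)^2}\Big]\lesssim\epsilon^d\rho .
\]
In particular $\|\psi-\E\hat\psi\|_{L^2}\le\|\psi-\psi_h\|_{L^2}+\|\psi\|_{L^2}/n$. Together with \eqref{eq:moments}, this gives
\[
\E D_1^2\le2\E[a_1^2\delta_1^2]+2\|p\|_\infty\,\E\|\psi-\hat\psi\|_{L^2}^2
\lesssim\|\psi-\psi_h\|_{L^2}^2+\epsilon^d\rho,
\]
which proves \eqref{eq:variance}. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}\label{sec:proof-clt}

\noindent\textit{The covariance.}
Substituting $x=\epsilon z$ gives $\epsilon^{-d}Q=M[p^*]$ and $\epsilon^{-d}\Lambda=M[(p^*)^2\sigma^2/p]$, where
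\[
M[q]=\int_{\mathcal B(0,1)}\begin{pmatrix}1\\ z\end{pmatrix}\begin{pmatrix}1\\ z\end{pmatrix}^{\!\top}q(\epsilon z)\,dz .
\]
Both choices of $q$ are bounded and nonnegative on $B_0$, and are continuous and positive at $0$. A nonzero affine function cannot vanish on a ball, so $M[q]\succ0$ and hence $\Sigma_\epsilon\succ0$. As $\epsilon\to0$, we have $M[q]\to q(0)\,\omega_d\diag(1,I_d/(d+2))$. Thus, in both regimes, $\epsilon^{-d}Q$ and $\epsilon^{-d}\Lambda$ have positive definite limits $\bar Q$ and $\bar\Lambda$, and
\begin{equation}\label{eq:covariance}
\lim_{n\to\infty}\epsilon^d\Sigma_\epsilon=\bar Q^{-1}\bar\Lambda\bar Q^{-1}=
\begin{cases}
\epsilon^d\Sigma_\epsilon&\text{if $\epsilon$ is fixed},\\
\diag(\sigma_\mu^2,\Sigma_0)&\text{if }\epsilon\to0 .
\end{cases}
\end{equation}

\noindent\textit{The normal equations.}
By \eqref{eq:estimator}, whenever $\hat\theta$ is defined,
\begin{equation}\label{eq:normal}
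\big(\epsilon^{-d}\hat Q\big)\,\sqrt N(\hat\theta-\theta^*)
=\frac1{\sqrt N}\sum_{i=1}^n\hat w_i\bX_i\big(Y_i-\bX_i^\top\theta^*\big).
\end{equation}
We apply Lemma~\ref{lem:weights} twice, noting that $\hat w_i=w_i\,p(X_i)/\hat p(X_i)$. Its smoothing error is bounded by Minkowski's inequality:
\begin{equation}\label{eq:smoothing}
\|\psi-\psi_h\|_{L^2}\le\int|K(u)|\,\|\psi-\psi(\cdot+hu)\|_{L^2}\,du
\lesssim\epsilon^{d/2}\|\psi\|_\infty .
\end{equation}

First let $a$ be an entry of $w\bX\bX^\top$. Then $a=\psi(X)$ is bounded, so \eqref{eq:weights} and \eqref{eq:smoothing} give $n(\hat Q-Q)=O_P(\sqrt N)$. Dividing by $N$ shows that $\epsilon^{-d}\hat Q\to\bar Q$ in probability. In particular, $\hat Q$ is invertible with probability tending to one.

Next let $a$ be a coordinate of $w\bX(Y-\bX^\top\theta^*)$, so that $\E a=0$ by the definition of $\theta^*$. Put $r(x)=\mu(x)-\bx^\top\theta^*$. Then $\psi(X)$ and $a-\psi(X)$ are the corresponding coordinates of $w\bX r(X)$ and $w\bX\varepsilon$. We claim that $\|\psi-\psi_h\|_{L^2}=o(\epsilon^{d/2})$.
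\begin{itemize}
\item If $\epsilon$ is fixed, then $r$ is bounded on $B$ and $\psi$ is a fixed element of $L^2$. The integral in \eqref{eq:smoothing} tends to zero by continuity of translations in $L^2$ and dominated convergence.
\item If $\epsilon\to0$, then $\|\psi\|_\infty\lesssim\sup_B|r|\le\sup_B|\mu-\mu^*|+\|v^*\|$. This tends to zero by \eqref{eq:population} and the continuity of $\mu$ at $0$, so \eqref{eq:smoothing} gives the claim.
\end{itemize}
In both cases $\E[a^2\mid X]\lesssim\sup_B(\sigma^2+r^2)\lesssim1$, so the lemma applies. It shows that the right side of \eqref{eq:normal} equals $T+o_P(1)$, where
\[
T=\frac1{\sqrt N}\sum_{i=1}^nw_i\bX_i\varepsilon_i .
\]

\noindent\textit{The limit.}
For a nonzero $t\in\R^{d+1}$, the summands of $t^\top T$ are independent and centered. Their variances add up to $\epsilon^{-d}t^\top\Lambda t\to t^\top\bar\Lambda t>0$, and their third absolute moments add up to $O(n\epsilon^dN^{-3/2})=O(N^{-1/2})\to0$. Lyapunov's theorem and the Cram\'er--Wold device give $T\dto\mathcal N(0,\bar\Lambda)$. By \eqref{eq:normal} and Slutsky's theorem,
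\[
\sqrt N(\hat\theta-\theta^*)=\big(\epsilon^{-d}Q\big)^{-1}T+o_P(1)
\dto\mathcal N\big(0,\bar Q^{-1}\bar\Lambda\bar Q^{-1}\big).
\]
The equality is \eqref{eq:expansion}. By \eqref{eq:covariance}, the convergence is the stated limit in each regime.
\medskip

\noindent\textit{Centering.}
Let $\epsilon\to0$. By Theorem~\ref{thm:bias},
\[
\sqrt N\,|\mu^*-\mu(0)|=o\big(\sqrt{n\epsilon^{d+2}}\big),
\qquad
\sqrt N\,\|v^*-c_*\nabla g(0)\|=o\big(\sqrt{n\epsilon^{d+4}}\big),
\]
which gives \eqref{eq:clt-mu} and \eqref{eq:clt-v}. When $f$ is $C^2$ near $g(0)$, the same theorem gives $\sqrt N|\mu^*-\mu(0)|=O(\sqrt{n\epsilon^{d+4}})$ and $\sqrt N|c_*-\epsilon f'(g(0))|=o(\sqrt{n\epsilon^{d+4}})$. These yield the last two assertions. \qed

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
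Oxford University Press, 2013.

\bibitem[Brillinger(1983)]{Brillinger}
D.~R. Brillinger.
A generalized linear model with ``Gaussian'' regressor variables.
In \emph{A Festschrift for Erich L. Lehmann}, pages 97--114. Wadsworth, 1983.

\bibitem[Delyon and Portier(2016)]{DelyonPortier}
B.~Delyon and F.~Portier.
Integral approximation by kernel smoothing.
\emph{Bernoulli}, 22(4):2177--2208, 2016.

\bibitem[Efron and Stein(1981)]{EfronStein}
B.~Efron and C.~Stein.
The jackknife estimate of variance.
\emph{The Annals of Statistics}, 9(3):586--596, 1981.

\bibitem[Hansen(2008)]{Hansen}
B.~E. Hansen.
Uniform convergence rates for kernel estimation with dependent data.
\emph{Econometric Theory}, 24(3):726--748, 2008.

\bibitem[Holzmann and Meister(2024)]{HolzmannMeister}
H.~Holzmann and A.~Meister.
Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations.
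arXiv:2407.08494, 2024.

\bibitem[Kandasamy et~al.(2015)]{Kandasamy}
K.~Kandasamy, A.~Krishnamurthy, B.~P\'oczos, L.~Wasserman and J.~M. Robins.
Nonparametric von Mises estimators for entropies, divergences and mutual informations.
In \emph{Advances in Neural Information Processing Systems 28}, 2015.
Extended version: arXiv:1411.4342.

\bibitem[Lewbel and Schennach(2007)]{LewbelSchennach}
A.~Lewbel and S.~M. Schennach.
A simple ordered data estimator for inverse density weighted expectations.
\emph{Journal of Econometrics}, 136(1):189--211, 2007.

\bibitem[Li and Duan(1989)]{LiDuan}
K.-C. Li and N.~Duan.
Regression analysis under link violation.
\emph{The Annals of Statistics}, 17(3):1009--1052, 1989.

\bibitem[Meckes(2008)]{Meckes}
E.~Meckes.
Linear functions on the classical matrix groups.
\emph{Transactions of the American Mathematical Society}, 360(10):5355--5366, 2008.

\bibitem[Newey and Ruud(2005)]{NeweyRuud}
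W.~K. Newey and P.~A. Ruud.
Density weighted linear least squares.
In \emph{Identification and Inference for Econometric Models: Essays in Honor of Thomas Rothenberg}, pages 554--573. Cambridge University Press, 2005.

\bibitem[Ruud(1986)]{Ruud}
P.~A. Ruud.
Consistent estimation of limited dependent variable models despite misspecification of distribution.
\emph{Journal of Econometrics}, 32(1):157--187, 1986.

\bibitem[Saidi and Kuchibhotla(2026)]{SK}
T.~L. Saidi and A.~Kuchibhotla.
Locally linear generalized single index regression.
arXiv:2611.22011, 2026.

\end{thebibliography}

\end{document}
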